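# SCHRÖDINGER BRIDGES ARE HARDER THAN STOCHASTIC OPTIMAL CONTROL: NEARLY TIGHT BOUNDS FOR BLACK-BOX ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Schrödinger bridge (SB) can be computed by alternating two stochastic optimal control (SOC) problems, using only reference rollouts and relative endpoint energies. Suppose that the reference kernel and the endpoint density ratios lie between $1/M$ and $M$. Then polynomially many exact SOC solves suffice, and each can be sampled with polynomially many rollouts once its terminal cost can be evaluated. We prove that these two bounds cannot be combined. Every black-box algorithm that samples the bridge to total variation error $1/M$ needs $\exp(\Omega(\log^2M/\log\log M))$ queries in the worst case. The same bound holds for estimating one difference of optimal values to constant accuracy. The hard references are finite-state Markov processes with exact time reversal, no running cost, and a two-valued reward at one endpoint. We also give a training-free sampler that attains error $1/M$ with $\exp(O(\log^2M))$ expected queries, in any dimension and with running costs. This determines the rollout complexity up to a factor $\log\log M$ in the exponent.

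## 1 INTRODUCTION

Reward fine-tuning of a pretrained bridge leads to a Schrödinger problem whose reference can be simulated, although its transition density is unavailable (Kholkin et al., 2026). Schrödinger Potential Iteration Matching (SPIM) treats this setting by alternating SOC problems under the reference and its time reversal (Anonymous, 2027). Its convergence theorem assumes exact solves. Its perturbation theorem assumes boundary values that are accurate on the whole state space. Neither theorem says what these solves cost. Is a bridge only polynomially more expensive than one SOC problem?

We show that the answer is no for black-box references, even under the uniform kernel bounds that make SPIM a contraction. Let $\mathsf q(M)$ be the least worst-case expected number of queries needed to sample the bridge to total variation error $1/M$, when the kernel and endpoint ratios lie in $[1/M,M]$. For large $M$ and universal constants $c_1,c_2>0$, we prove

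$$
\boxed{\exp\Big(c_1\frac{\log^2M}{\log\log M}\Big)\le \mathsf q(M)\le\exp\big(c_2\log^2M\big).}\tag{1}
$$

The lower bound allows unlimited computation and arbitrary adaptive queries. It therefore covers all networks, losses, particle banks, and homotopies that see the instance only through rollouts and energies.

The paper makes three contributions:

- We prove the lower bound in (1) on explicit finite-state instances. It holds for unconditional sampling, and endpoint samples do not remove it.
- We prove the same bound for estimating a difference of optimal boundary values within an additive error of one.
- We simulate any given solve of alternating SOC exactly, at a cost quasi-polynomial in $M$ and in the number of preceding solves. This gives the upper bound in (1).

## 2 BACKGROUND AND RELATED WORK

We first fix the bridge problem and its conditioning. We then describe alternating SOC and the query model.

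### 2.1 Generalized Schrödinger Bridge Problem

Let $\mathsf R$ be a reference path law on $[0,T]$ with a Polish state space and endpoint marginals $\nu_0,\nu_1$. Let $C=\int_0^Tc_t(X_t)\,dt\ge0$ be the accumulated running cost. The generalized bridge $\mathsf P^\star$ minimizes $\mathrm{KL}(\mathsf P\|\mathsf R)+\mathbb E_{\mathsf P}C$ among laws with endpoint marginals $\mu_i=\alpha_i\nu_i$ (Léonard, 2013). The relative endpoint energy $\widetilde E_i$ equals $-\log\alpha_i$ up to an unknown constant. Define

$$
K^\to f(x)=\mathbb E_{\mathsf R}[e^{-C}f(X_T)\mid X_0=x],\qquad K^\leftarrow f(y)=\mathbb E_{\mathsf R}[e^{-C}f(X_0)\mid X_T=y].
$$

**Assumption 1 (Conditioning).** *There are a known $M\ge3$ and a measurable function $\mathsf k$ such that, for all $x,y$,*

$$
K^\to(x,dy)=\mathsf k(x,y)\nu_1(dy),\qquad K^\leftarrow(y,dx)=\mathsf k(x,y)\nu_0(dx),\qquad M^{-1}\le\mathsf k,\alpha_0,\alpha_1\le M.
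$$

The assumptions of the SPIM convergence theorem imply this condition for some $M$, after adding a constant to the running cost.

### 2.2 Alternating SOC and Rollout Access

The forward SOC problem with terminal cost $g$ has an optimal conditional law proportional to $e^{-C-g(X_T)}\mathsf R(d\omega\mid X_0=x)$. Up to constants, the successive terminal costs of SPIM are $-\log F_j$, where

$$
F_0=\alpha_1,\qquad F_{2j+1}=\frac{\alpha_0}{K^\to F_{2j}},\qquad F_{2j+2}=\frac{\alpha_1}{K^\leftarrow F_{2j+1}}.\tag{2}
$$

For odd $k$, write $\mathsf Q_k(\cdot\mid x)$ for the optimal law of solve $k$. Its terminal cost is $-\log F_{k-1}$.

A *query* is one of the following operations:

- Draw a state from $\nu_0$ or $\nu_1$.
- Draw an independent forward or reverse reference path from a chosen state, together with its cost $C$. We call this a *rollout*.
- Evaluate a relative endpoint energy at a chosen state.

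Algorithms may use randomness and exact real arithmetic. They cannot evaluate $\mathsf k$.

### 2.3 Related Work

**Convergence of potential iteration.** The contraction of (2) follows from Birkhoff (1957); see Chen et al. (2016). Chiarini et al. (2024) obtain rates under semiconcavity assumptions. These results count exact iterations. Rigollet & Stromme (2022) prove dimension-free statistical rates for bounded entropic transport, with a cost that can be evaluated on every pair of samples. Rollout access does not supply such evaluations.

**Pretrained bridges.** Anonymous (2027) and Kholkin et al. (2026) fine-tune a bridge by alternating learned updates and prove convergence of the exact updates. Li et al. (2026) give a training-free sampler for a bridge weighted by a terminal likelihood. That weighting need not preserve the source marginal.

**Nested simulation and local algorithms.** Equation (2) is a repeatedly nested expectation. The general estimator of Syed & Wang (2023) has cost exponential in the nesting depth. Grill et al. (2019) study related entropy-regularized games with a simulator. For graph matching, Behnezhad et al. (2023) prove lower bounds using hidden vertex types. Cohen & Roghani (2026) simulate rounds of a matching optimization with samplers and Bernoulli factories (Keane & O'Brien, 1994), a device that our upper bound shares. We know of no earlier superpolynomial lower bound under Assumption 1.

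**Proof techniques.** Our lower bound traces dependence backward from the observations, as in information percolation (Lubetzky & Sly, 2016). The relaxation in our upper bound has the form of the monomer–dimer recursion (Heilmann & Lieb, 1972). Its estimates are discrete versions of arguments for BMO martingales and quadratic backward equations (Kazamaki, 1994; Tevzadze, 2008).

Table 1: **Cost of sampling to error $1/M$ under Assumption 1.**

| Available in addition to queries | Cost | Statement |
|---|---|---|
| Exact SOC solver | $O(M^2\log M)$ solves | Proposition 3.1(b) |
| Optimal terminal cost | $M^{O(1)}$ queries | Proposition 3.1(c) |
| Nothing | $\exp(\log^{2-o(1)}M)$ queries | Theorems 3.2 and 3.3 |

## 3 ROLLOUT COMPLEXITY OF SCHRÖDINGER BRIDGES

Section 3.1 records the standard polynomial bounds. Section 3.2 shows that they do not compose, and Section 3.3 gives a nearly matching algorithm.

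### 3.1 Two Polynomial Bounds

**Proposition 3.1 (Exact solves and known terminal costs).** *Under Assumption 1, the following hold.*

*(a) The bridge is $\mathsf P^\star=f_0(X_0)f_1(X_T)e^{-C}\mathsf R$, with $\int f_1\,d\nu_1=1$ and $|\log f_i|\le4\log M$. Moreover, $|\log F_j|\le9\log M$ for all $j$.*

*(b) For odd $k\ge1+M^2\log(10\log M/\varepsilon)$ and every $x$, the law $\mathsf Q_k(\cdot\mid x)$ is within $\varepsilon$ of $\mathsf P^\star(\cdot\mid X_0=x)$ in total variation.*

*(c) If $f_1$ can be evaluated, then $\mathsf P^\star(\cdot\mid X_0=x)$ can be sampled exactly with at most $M^5$ expected rollouts.*

*Proof.* By Birkhoff's theorem, each step of (2) contracts the oscillation of a log ratio by $(M^2-1)/(M^2+1)\le1-M^{-2}$. Banach's theorem gives functions with bounded logarithms such that $f_0K^\to f_1=\alpha_0$ and $f_1K^\leftarrow f_0=\lambda\alpha_1$. Integrating both equations gives $\lambda=1$. The factorized law $\mathsf P^\star$ is thus feasible. Any other feasible law $\mathsf P$ has excess objective $\mathrm{KL}(\mathsf P\|\mathsf P^\star)$.

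Normalize $\int f_1\,d\nu_1=1$. Then $f_0\in[M^{-2},M^2]$, and so $f_1\in[M^{-4},M^4]$. Hence $|\log(F_0/f_1)|\le5\log M$. Each step of (2) is nonexpansive for the supremum norm of log ratios, which proves (a).

The total variation distance in (b) is at most $\operatorname{osc}\log(F_{k-1}/f_1)\le10(1-M^{-2})^{k-1}\log M$. For (c), accept a rollout with probability $e^{-C}f_1(X_T)/M^4$. The acceptance probability is at least $M^{-5}$. ∎

### 3.2 Bridges Need Superpolynomially Many Rollouts

Write $V_0^\star=-\log K^\to f_1=\log(f_0/\alpha_0)$ for the optimal boundary value.

**Theorem 3.2 (Lower bound).** *There is $c_1>0$ such that, for every sufficiently large $M$, some family of finite-state Markov instances satisfies Assumption 1 and has the following properties. The running cost is zero, $\alpha_1=1$, and $\alpha_0$ takes two values in $[1/2,2]$. Suppose that an algorithm performs one of these tasks on every member of the family:*

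*(i) it outputs a path whose law is within $1/M$ of $\mathsf P^\star$ in total variation;*

*(ii) given any source states $x,x'$, it estimates $V_0^\star(x)-V_0^\star(x')$ within $1$ with probability at least $2/3$.*

*Then its worst-case expected number of queries is at least $\exp(c_1\log^2M/\log\log M)$.*

On these instances, a sample from $\mu_0$ or $\mu_1$ costs $O(1)$ expected queries. The bound therefore also holds when such samples are supplied as queries.

**Why the costs multiply.** Each source state has a hidden position on a line, and the reward shows only whether that position is zero. The line is divided into about $\log M/\log\log M$ blocks. The position occasionally moves to a neighbor. Much more often, it is reset uniformly within a final segment of the line. Resets erase information under the reference. Under the bridge they couple almost entirely to the first point of the segment, so the rare neighbor moves determine the potential.

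To carry information through a block, an algorithm must avoid the resets of that block. Testing one step for a reset requires a separate branch that carries information through all earlier blocks. Each block therefore multiplies the cost by about the inverse of its reset probability.

### 3.3 Exact Simulation of Alternating SOC

**Theorem 3.3 (Upper bound).** *Under Assumption 1, for every odd $k$ and every $x$, the law $\mathsf Q_k(\cdot\mid x)$ can be sampled exactly with $(2k)^{O(\log(Mk))}$ expected queries. For $0<\varepsilon\le1/3$, both $\mathsf P^\star(\cdot\mid X_0=x)$ and $\mathsf P^\star$ can be sampled to total variation error $\varepsilon$ with*

$$
\exp\big(O\big((\log M+\log\log(1/\varepsilon))^2\big)\big)
$$

*expected queries. The constants are universal, and the normalizing constants of the energies are not needed.*

**Why the nesting becomes shallow.** Add a constant $\delta$ to every denominator in (2). For large $\delta$, the equations nearly decouple. We decrease $\delta$ geometrically and apply one Newton step to all $k$ equations after each decrease. In a suitable norm, the permitted step size does not depend on $k$. The nesting depth falls from $k$ to $O(\log(Mk))$. A subcritical branching process then removes the remaining error exactly.

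**Proofs in the appendices.** Appendix A constructs the hard instances, and Appendix B proves Theorem 3.2. Appendix C proves Theorem 3.3 and can be read independently.

## 4 CONCLUSION

Under uniform kernel bounds, sampling a Schrödinger bridge to error $1/M$ from black-box rollouts has complexity $\exp(\log^{2-o(1)}M)$. The corresponding SOC problem is polynomial when its terminal cost is given. A polynomial guarantee for alternating SOC must therefore use further structure, such as transition densities or a restricted class of value functions. We do not close the factor $\log\log M$ in (1). Our hard references are finite-state, and we do not prove a lower bound for diffusions with an accessible drift.

## REFERENCES

Anonymous. SPIM: Solving Schrödinger bridges via alternating stochastic optimal control. Submission to ICLR, 2027.

S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*, 2023.

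G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

Y. Chen, T. Georgiou, and M. Pavon. Entropic and displacement interpolation: A computational approach using the Hilbert metric. *SIAM Journal on Applied Mathematics*, 76(6), 2016.

A. Chiarini, G. Conforti, G. Greco, and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.

E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *NeurIPS*, 2019.

O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4), 2016.

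N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

S. Kholkin, E. Burnaev, and A. Korotin. Tilted Schrödinger bridge matching. arXiv:2609.34642, 2026.

C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. arXiv:1308.0215, 2013.

M. Li, Q. Qu, and J. S. Liu. BridgeTwist: Twisting Schrödinger bridges for training-free conditional sampling. arXiv:2610.18658, 2026.

E. Lubetzky and A. Sly. Information percolation and cutoff for the stochastic Ising model. *Journal of the AMS*, 29, 2016.

P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.

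R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118, 2008.

## A THE HARD INSTANCES

We choose the potential first. We then choose transition probabilities for which the corresponding endpoint ratio has only two values.

### A.1 Types and their bridge

Fix a large integer $L$, and set

$$
m=20(L+2),\qquad n=(L+2)m,\qquad\Lambda=n^6,\qquad\Delta=\Lambda^{L+2},\qquad\varepsilon_0=\frac1{m\Delta}.
$$

The *source types* are $0,\dots,n-1$. The *target types* are the following sets of source types:

- the *resets* $Q_\ell=\{\ell m,\dots,n-1\}$, for $0\le\ell\le L+1$;
- the *pairs* $E_j=\{j-1,j\}$, for $1\le j<n$;
- the singletons.

We say that $j$ *lies in block* $\ell$ if $\ell m<j\le(\ell+1)m$. Define

$$
\psi(0)=1,\qquad\psi(\ell m+i)=\Lambda^{-\ell-1}(2-i/m)\quad(1\le i\le m).
$$

Then $\psi$ is decreasing, $\psi(\ell m)=\Lambda^{-\ell}$, and $\Delta^{-1}\le\psi\le1$. Also,

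$$
\tau_j:=\frac{\psi(j-1)-\psi(j)}{\psi(j-1)+\psi(j)}\ge\frac1{4m}.
$$

Write $\bar\psi(A)$ for the average of $\psi$ over $A$, and put $\Psi_j=\sum_{i\ge j}\psi(i)$. Let $r_\ell=\Lambda^{-\ell-1}$. For $j$ in block $\ell$, define $p_j>0$ by

$$
p_j\tau_j=(n-j)\sum_{s=\ell+1}^{L+1}r_s+\sum_{s=0}^{\ell}\frac{r_s\Psi_j}{\bar\psi(Q_s)}.\tag{3}
$$

We have $\Psi_j\le2n\Lambda^{-\ell-1}$ and $\bar\psi(Q_s)\ge\Lambda^{-s}/n$. Therefore

$$
p_j\le4m\big(2n+2(L+2)n^2\big)\Lambda^{-\ell-2}\le\frac{16n^3r_\ell}{\Lambda}\le\frac{r_\ell}{n^2}.\tag{4}
$$

In particular, $w_0:=1-\sum_\ell r_\ell-\sum_jp_j\ge1/2$.

Set $w(Q_\ell)=r_\ell$ and $w(E_j)=p_j$. Choose the singleton weights so that $\sum_{A\ni i}w(A)=1$ for every $i$. Define

$$
R^\circ(i,A)=\frac{w(A)}n\mathbf 1_{i\in A},\qquad\pi^\circ(i,A)=R^\circ(i,A)\frac{\psi(i)}{\bar\psi(A)}.
$$

Let $\nu_0,\nu_1$ be the marginals of $R^\circ$. The law $\nu_0$ is uniform, and the reverse transition from $A$ is uniform on $A$.

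**Lemma A.1 (A two-valued reward).** *Let $r=\sum_\ell r_\ell$. The marginals of $\pi^\circ$ are $\alpha_0\nu_0$ and $\nu_1$, where $\alpha_0(0)=1+(n-1)r$ and $\alpha_0(i)=1-r$ for $i\ge1$.*

*Proof.* The second marginal is $\nu_1$ by the definition of $\bar\psi$. The first marginal has density $\alpha_0$ given by

$$
\alpha_0(i)-1=\sum_{A\ni i}w(A)\big(\psi(i)/\bar\psi(A)-1\big).
$$

Sum this identity over $i\ge j$, with $j$ in block $\ell$. A set contained in $\{j,\dots,n-1\}$ contributes zero. Only $E_j$ and $Q_0,\dots,Q_\ell$ remain, so (3) gives

$$
\sum_{i\ge j}(\alpha_0(i)-1)=-p_j\tau_j+\sum_{s\le\ell}r_s\Big(\frac{\Psi_j}{\bar\psi(Q_s)}-(n-j)\Big)=-(n-j)r.
$$

Taking differences gives $\alpha_0(i)$ for $i\ge1$. The total mass determines $\alpha_0(0)$. ∎

Since $r\le2/\Lambda$, both values lie in $[1/2,2]$. To make the kernel positive, take

$$
R=(1-\gamma)R^\circ+\gamma\,\nu_0\otimes\nu_1,\qquad\gamma=\Delta^{-4}.
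$$

Its density with respect to $\nu_0\otimes\nu_1$ lies in $[\gamma,n]$. Thus Assumption 1 holds for every $M\ge\Delta^4$. Let $\pi^\star$ be the bridge with reference $R$ and marginals $\alpha_0\nu_0,\nu_1$. Put $j_\star=(L+1)m$.

**Lemma A.2 (Features of the bridge).** *For large $L$,*

$$
\pi^\star(j_\star,Q_{L+1})\ge9\varepsilon_0,\qquad V_0^\star(j_\star)-V_0^\star(j_\star+1)\ge3.
$$

*Proof.* Let $\tilde\pi$ be the probability law proportional to $R(i,A)\psi(i)/\bar\psi(A)$. Since $\psi(i)/\bar\psi(A)\le\Delta$, we have $\pi^\circ\le(1+2\gamma\Delta)\tilde\pi$. On couplings with fixed marginals, the entropies relative to $R$ and $\tilde\pi$ differ by a constant. Hence

$$
\mathrm{KL}(\pi^\star\|\tilde\pi)\le\mathrm{KL}(\pi^\circ\|\tilde\pi)\le2\gamma\Delta.
$$

Pinsker's inequality gives $\|\pi^\star-\pi^\circ\|_{\rm TV}\le2\Delta^{-3/2}\le\varepsilon_0$.

The set $Q_{L+1}$ has $m$ elements, and $\bar\psi(Q_{L+1})\le\psi(j_\star)(1/m+2/\Lambda)\le2\psi(j_\star)/m$. Therefore $\pi^\circ(j_\star,Q_{L+1})\ge m/(2n\Delta)=10\varepsilon_0$. This proves the first claim.

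The masses of $\pi^\circ$ at $(j_\star,Q_{L+1})$ and $(j_\star+1,Q_{L+1})$ have ratio at least $\Lambda/2$. Each is at least $1/(n\Lambda\Delta)\ge4\Delta^{-3/2}$. Their ratio under $\pi^\star$ is thus at least $\Lambda/6$. Both $R$ and $\alpha_0$ agree at these two points, so this ratio equals $\exp(V_0^\star(j_\star)-V_0^\star(j_\star+1))$. ∎

### A.2 Hidden labels and the exploration forest

All the masses $\nu_i(\cdot)$ are rational. Let $N$ be a multiple of their common denominator. Use $N$ states on each side, and assign each type to a fraction $\nu_i(\text{type})$ of them. Under the reference, draw a pair of types from $R$ and then a uniform state of each type. The path jumps from the source state to the target state at time $T/2$.

The family in Theorem 3.2 consists of all such assignments. For each member, the potentials depend only on types, and the pair of endpoint types under $\mathsf P^\star$ has law $\pi^\star$.

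Choose the assignment uniformly at random. We describe what an algorithm sees by an infinite forest whose generations alternate between source and target vertices. The following variables are independent:

- Each root is a source vertex with a uniform type.
- Each target vertex has a *mark*. It is $Q_\ell$ with probability $r_\ell$, it is $E_j$ with probability $p_j$, and it is *blank* with probability $w_0$.
- Each nonroot source vertex $u$ has a uniform *landing value* $\xi_u(A)\in A$ for every reset or pair $A$.

Suppose that a target vertex has a parent of type $i$. If its mark is a set $A\ni i$, then its type is $A$, and each child $u$ has type $\xi_u(A)$. Otherwise its type is $\{i\}$, and all its children have type $i$. These are the forward and reverse transitions of $R^\circ$.

A rollout reveals the next unused child of a vertex. With probability $\gamma$, it returns a fresh state instead. A fresh source state is a new root, and a fresh target state is the first child of a new root. Marginal samples and previously unseen states named by the algorithm are also fresh. At every revealed source vertex $u$, we give the algorithm the *observation* $\mathbf 1\{\mathrm{type}(u)=0\}$. This answers all energy queries.

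For algorithms with at most $q$ queries, the real and forest experiments can be coupled, together with their hidden types, with failure probability $O(q^2/(N\nu_{\min}))$. Here $\nu_{\min}$ is the smallest type mass. Indeed, a draw repeats an earlier state with probability $O(q/(N\nu_{\min}))$. Otherwise its label is uniform among unseen labels, independently of the types. A newly named state has a type within $O(q/N)$ of the marginal law in total variation. We choose $N$ so that the failure probability is at most $\varepsilon_0$ for all $q\le\Lambda^{L^2}$.

It remains to study the forest. By conditioning on the labels, the regeneration coins, and its internal randomness, we may take the algorithm to be deterministic. Including inputs and outputs, it reveals at most $q'=2q+4$ source vertices.

## B PROOF OF THE LOWER BOUND

We first define how much of a vertex's type can affect the observations below it. We then show that this quantity rarely passes block $L-1$. Finally, we show that a correct output requires it to do so.

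### B.1 Sensitivity

Define the nondecreasing maps

$$
\Phi_{\rm blank}(h)=h,\qquad\Phi_{Q_\ell}(h)=\min(h,\ell m),\qquad\Phi_{E_j}(h)=h+\mathbf 1_{h=j}.
$$

In a finite revealed forest, define the *sensitivity* of target vertices $v$ and source vertices $u$, starting from the leaves:

$$
h(v)=\max_{u\text{ child of }v}h(u),\qquad h(u)=\max\Big(1,\max_{v\text{ child of }u}\Phi_{\mathrm{mark}(v)}(h(v))\Big).
$$

Empty maxima are zero. The sensitivity of a vertex depends only on the shape of its subtree and on the marks strictly below it. It cannot decrease as the forest grows.

**Lemma B.1 (Invisible changes).** *Fix a finite forest, its marks, and its landing values.*

*(a) The observations in the subtree of a source vertex $u$ depend on its type only through $\min(\mathrm{type}(u),h(u))$.*

*(b) If $h(u)\le\min A$, these observations do not change when the mark of the parent of $u$ is switched between $A$ and blank.*

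*Proof.* Consider a passage from source type $i$ to source type $i'$ through a mark $A$, with a fixed landing value. We claim that $\min(i,\Phi_A(h))$ determines $\min(i',h)$. This is clear for a blank mark.

If $h\le\min A$, then $\min(i',h)=\min(i,h)$ and $\Phi_A(h)=h$. If $A=Q_\ell$ and $h>\ell m$, then $\min(i,\ell m)$ determines $i'$. If $A=E_j$ and $h\ge j$, then $\Phi_A(h)=\max(h,j+1)$. In this case $\min(i,\Phi_A(h))$ determines both $\min(i,h)$ and whether $i\in A$. This proves the claim.

Induction from the leaves gives (a). The case $h\le\min A$ then gives (b). ∎

We will use one consequence repeatedly. If a change of the hidden variables preserves every observation in the revealed forest, then the deterministic algorithm makes the same queries and returns the same output.

### B.2 Each block multiplies the cost

Sensitivities now refer to the final forest. For $j\ge1$, let $W_j$ be the set of revealed target vertices with $h(v)\ge j$. Let $B_j$ consist of those vertices of $W_j$ that have mark $E_j$. Let $B_0$ be the set of all revealed source vertices.

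**Lemma B.2 (Counting).** *A source vertex with $h(u)\ge j\ge1$ has an element of $B_{j-1}$ in its subtree. If $j$ lies in block $\ell$, then:*

*(a) at most $|B_{j-1}|$ vertices of $W_j$ have mark $Q_\ell$;*

*(b) at most $|B_{\ell m}|$ target vertices have two or more children of sensitivity greater than $\ell m$.*

*Proof.* For $j=1$, the vertex $u$ is itself in $B_0$. For $j\ge2$, choose a child $v$ with $\Phi_{\mathrm{mark}(v)}(h(v))\ge j$. Either $v\in B_{j-1}$, or $h(v)\ge j$ and $v$ does not have mark $Q_\ell$. In the second case, continue from a child of $v$ with sensitivity at least $j$. This produces a downward path to $B_{j-1}$ with no mark $Q_\ell$.

Consequently, each vertex counted in (a) is the closest ancestor with mark $Q_\ell$ of some element of $B_{j-1}$. This proves (a). Each vertex counted in (b) is a branch point of the forest formed by $B_{\ell m}$ and its ancestors. That forest has at most $|B_{\ell m}|$ leaves, which proves (b). ∎

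**Lemma B.3 (Decay of sensitivity).** *Let $\mathcal G$ be the event that every sensitivity is at most $Lm$. Then*

$$
\mathbb P(\mathcal G^c)\le q'\Lambda^{-L(L+1)/2}.
$$

*This also holds if some roots have prescribed types.*

*Proof.* Fix $j$ in block $\ell$ and a target vertex $v$ of the infinite forest. We make two comparisons.

*A pair mark cannot be anticipated.* Fix all variables except the mark of $v$, and compare the runs in which it is $E_j$ and blank. By Lemma B.1(b), their observations agree while $h(v)\le j-1$. The query that first raises $h(v)$ to at least $j$ is therefore made in both runs or in neither. Since sensitivities cannot decrease,

$$
\mathbb P(v\in B_j)=\frac{p_j}{w_0}\,\mathbb P(v\in W_j,\ v\text{ blank}).\tag{5}
$$

*One sensitive branch cannot exclude a reset.* For a child $u$ of $v$, let $D_u$ be the event that $v\in W_j$ and $u$ is its only revealed child of sensitivity greater than $\ell m$. Let $i$ be the type of the parent of $v$, and put

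$$
Z_u=\{\xi_u(Q_\ell)=\max(i,\ell m)\}.
$$

When $v$ is blank, the variable $\xi_u(Q_\ell)$ is unused. Hence

$$
\mathbb P(D_u,Z_u,\ v\text{ blank})\ge n^{-1}\,\mathbb P(D_u,\ v\text{ blank}).
$$

On the event on the left, change the mark of $v$ to $Q_\ell$. The type of $u$ remains $i$. By Lemma B.1(b), the observations below all other children also remain the same. The run is therefore unchanged, and $D_u$ still holds. This change multiplies probabilities by $r_\ell/w_0$. The events $D_u$ are disjoint, so

$$
\sum_u\mathbb P(D_u,\ v\text{ blank})\le\frac{nw_0}{r_\ell}\,\mathbb P(v\in W_j,\ \mathrm{mark}(v)=Q_\ell).\tag{6}
$$

*Summation.* A vertex of $W_j$ for which no $D_u$ holds is counted in Lemma B.2(b). Put $b_j=\mathbb E|B_j|$. Sum (5) and (6) over $v$, and apply Lemma B.2 and (4):

$$
b_j\le\frac{np_j}{r_\ell}b_{j-1}+\frac{p_j}{w_0}b_{\ell m}\le\frac{b_{j-1}}n+\frac{2r_\ell}{n^2}b_{\ell m}.
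$$

For $\ell<L$, iteration through the block gives

$$
b_{(\ell+1)m}\le\big(n^{-m}+4r_\ell/n^2\big)b_{\ell m}\le r_\ell\,b_{\ell m}.
$$

Here we used $r_\ell\ge n^{-6(L+2)}$ and $m=20(L+2)$. Thus $b_{Lm}\le q'\prod_{\ell<L}r_\ell=q'\Lambda^{-L(L+1)/2}$. By Lemma B.2, the event $\mathcal G^c$ requires $B_{Lm}\ne\varnothing$. ∎

### B.3 The last block cannot be selected blindly

A sampler chooses its own output. It might try to reach the desired type from a known ancestor, without ever testing that type. The next lemma excludes this strategy.

**Lemma B.4 (Output bound).** *Suppose that all roots have uniform types and that the algorithm outputs a source vertex $x$ and a target vertex $y$. Then*

$$
\mathbb P\big(\mathrm{type}(x)=j_\star,\ \mathrm{type}(y)=Q_{L+1}\big)\le4\varepsilon_0+\mathbb P(\mathcal G^c).
$$

*Proof.* Put $H=Lm$. Call a reset or pair *deep* if it is contained in $Q_L$, and *shallow* otherwise. Form a reduced configuration $\mathcal L$ by replacing every deep mark with blank. Also replace every root type, and every landing value for a shallow set, by its minimum with $H$. Discard the landing values for deep sets.

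Let $(\tilde x,\tilde y)$ be the output of the algorithm on $\mathcal L$. On $\mathcal G$, these changes preserve all sensitivities, because $\Phi_A(h)=h$ for deep $A$ and $h\le H$. By Lemma B.1, applied one change at a time, they also preserve all observations. Hence $(\tilde x,\tilde y)=(x,y)$ on $\mathcal G$. It suffices to bound the probability that the original types of $\tilde x,\tilde y$ are $j_\star,Q_{L+1}$.

Condition on $\mathcal L$, which fixes these two vertices. The original marks of the vertices that are blank in $\mathcal L$ remain independent. In particular,

$$
\mathbb P(\mathrm{mark}(\tilde y)=Q_{L+1}\mid\mathcal L)\le r_{L+1}/w_0\le2/\Delta.\tag{7}
$$

This mark is necessary for $\tilde y$ to have type $Q_{L+1}$. Condition on it as well.

On the path from the root to $\tilde x$, let $J$ count the deep pair marks after the last mark $Q_L$. If there is no mark $Q_L$, count from the root. Read the path backward, retaining only deep pairs and $Q_L$. The event $J\ge m$ requires the first $m$ retained marks to be pairs. By (4), its conditional probability is at most

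$$
\Big(\sum_{j>H}p_j/r_L\Big)^m\le n^{-m}\le1/m.\tag{8}
$$

Now condition on all marks. Call a distribution *flat from $s$* if it gives equal masses to $s,\dots,n-1$. Follow the conditional law of the source type along the path. At the root it is flat from $H$. Suppose that it is flat from some $s\ge H+1$. The next mark acts as follows:

- A blank or shallow pair changes no mass above $H$.
- A shallow reset sends all mass in its set to one point below $H$, or spreads it uniformly on $Q_L$. The result is flat from $H$.
- The mark $Q_L$ makes the law flat from $H$.
- The mark $Q_{L+1}$ averages a final segment, and so preserves flatness from $s$.
- A deep pair averages two adjacent masses. The result is flat from $s+1$.

The law of $\mathrm{type}(\tilde x)$ is therefore flat from $H+1+J$. If $J<m$, it is flat on $Q_{L+1}$ and gives mass at most $1/m$ to $j_\star$. Together with (7) and (8), this bounds the required probability by $(2/\Delta)(2/m)=4\varepsilon_0$. ∎

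### B.4 Proof of Theorem 3.2

Given $M$, take the largest $L$ with $\Delta^4\le M$. Then $L=\Theta(\log M/\log\log M)$ and $L\log\Lambda=\Theta(\log M)$. Consequently,

$$
\bar q:=\Lambda^{L^2/4}=\exp\big(\Theta(\log^2M/\log\log M)\big).
$$

Suppose that an algorithm always uses at most $\bar q$ expected queries. Stop it after $q=\lceil\bar q/\varepsilon_0\rceil$ queries. This changes its output with probability at most $\varepsilon_0$. Since $1/\varepsilon_0=\Lambda^{O(L)}$, for large $L$ we have $q\le\Lambda^{L^2}$, and Lemma B.3 gives $\mathbb P(\mathcal G^c)\le\varepsilon_0$.

*Sampling.* By Lemma A.2, the bridge has endpoint types $(j_\star,Q_{L+1})$ with probability at least $9\varepsilon_0$. The sampling error, the truncation, and the forest coupling each lose at most $\varepsilon_0$. The forest algorithm must therefore output these types with probability at least $6\varepsilon_0$. Lemma B.4 bounds that probability by $5\varepsilon_0$, a contradiction.

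*Value estimation.* Let $x'$ be a uniform state of type $j_\star+1$. Let $x$ be another uniform state, of type $j_\star$ in one experiment and of type $j_\star+1$ in the other. Use these inputs as roots, and couple all other forest variables. If $\mathcal G$ holds in the first experiment, Lemma B.1(a) shows that both runs give the same answer.

By Lemma A.2, the correct values differ by at least $3$, so a common answer cannot succeed in both experiments. The two success probabilities sum to at most $1+\varepsilon_0$. Each is at least $2/3-2\varepsilon_0$, a contradiction. ∎

## C EXACT SIMULATION OF ALTERNATING SOC

The notation of Appendices A and B is not used here. Every subroutine call uses fresh randomness. Our bounds on expected numbers of calls are uniform in the input state, so they multiply under composition.

### C.1 Bounded unbiased estimators

A *$b$-estimator* of $z$ is a random variable in $[-b,b]$ with mean $z$. A *$p$-coin* is a Bernoulli variable with mean $p$. We use the following theorem of Huber (2016): if $A>1$ and $e\in(0,1)$ are known and $Ap\le1-e$, then an $Ap$-coin can be generated from at most $9.5A/e$ expected $p$-coins.

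**Lemma C.1 (Estimator operations).**

*(a) If $2|z|\le b'\le b$, then $O((b/b')^2)$ expected calls to a $b$-estimator of $z$ give a $b'$-estimator of $z$.*

*(b) If $b\le1/2$, then two expected calls to a $b$-estimator of $z$ give a $2b$-estimator of any one of $e^z-1$, $e^{-z}-1$, and $\log(1+z)$.*

*(c) An $M^{-9}\alpha_i(x)$-coin costs $O(M^3)$ expected queries.*

*Proof.* (a) Put $s=b'/(2b)$. One call gives a coin of mean $p=1/2+z/(2b)$, with $|p-1/2|\le s/2$. Huber's theorem gives a coin of mean $p_1=p/(1/2+s)\le1-s/2$. Applied to the complementary coin, it gives a coin of mean

$$
\frac{1/2+s}{2s}(1-p_1)=\frac12-\frac z{2b'}\le\frac34.
$$

Each stage uses $O(1/s)$ expected calls. If $I$ is the last coin, return $b'(1-2I)$.

(b) Each function has a series $\sum_{j\ge1}a_jz^j$ with $|a_j|\le1$. Draw $J$ with $\mathbb P(J=j)=2^{-j}$. Return $2^Ja_J$ times the product of $J$ independent estimates.

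(c) For $X\sim\nu_i$, the variable $M^{-2}e^{\widetilde E_i(x)-\widetilde E_i(X)}$ lies in $[0,1]$. Its mean is $p=M^{-2}/\alpha_i(x)\ge M^{-3}$. Put $c=M^{-11}$. Repeatedly choose a $c$-coin or a $p$-coin with equal probability, until one shows heads. The $c$-coin wins with probability $r=c/(c+p)\le1/4$, after at most $2M^3$ expected trials.

Huber's theorem now gives a $2r$-coin. With $J$ as in (b), the product of $J$ such coins has mean $r/(1-r)=c/p=M^{-9}\alpha_i(x)$. ∎

### C.2 A Newton step with constants independent of the depth

Let $S_j$ be a copy of the endpoint space on which $F_j$ is defined. Put $S=S_0\sqcup\dots\sqcup S_k$ and $S_+=S\setminus S_0$. On $S_j$, write $F=F_j$, and let $a$ be the corresponding endpoint ratio. For $j\ge1$, let $K$ be the appropriate kernel from $S_j$ to $S_{j-1}$. With $B=9\log M$, we have

$$
F=a\text{ on }S_0,\qquad F\cdot KF=a\text{ on }S_+,\qquad|\log a|,|\log F|\le B.
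$$

Add a stopping state $\partial$. Consider bounded functions $v$ on $S\cup\{\partial\}$ with $v=\log a$ on $S_0$. On $S_+$, define

$$
Z=e^{v(\partial)}+Ke^v,\qquad P(x,dy)=\frac{e^{v(\partial)}\delta_\partial(dy)+K(x,dy)e^{v(y)}}{Z(x)},\qquad\rho=v+\log Z-\log a.
$$

The residual $\rho$ vanishes exactly when $e^v$ solves (2) with $e^{v(\partial)}$ added to each denominator.

The chain $(Y_t)$ with kernel $P$ reaches $S_0\cup\{\partial\}$ at a time $\tau\le k$. Define

$$
G_Pr(x)=\mathbb E_x\sum_{t<\tau}r(Y_t),\qquad\|r\|_P=\sup_xG_P|r|(x),\qquad\operatorname{Var}_Ph=Ph^2-(Ph)^2.
$$

Then $\|r\|_\infty\le\|r\|_P\le k\|r\|_\infty$.

**Lemma C.2 (Total variance).** *Suppose that $h+Ph=r$ or $h-Ph=r$ on $S_+$. If $\|h\|_\infty\le\theta$ and $\|r\|_P\le\theta$, then $\|\operatorname{Var}_Ph\|_P\le3\theta^2$.*

*Proof.* We have $\operatorname{Var}_Ph\le(Ph^2-h^2)+2\theta|r|$. Apply $G_P$. The first term telescopes to $\mathbb E_xh(Y_\tau)^2-h(x)^2\le\theta^2$. ∎

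Fix $\eta=1/24$ and choose $s\in\{0,\eta\}$. Define the Newton increment $d$ by $d=0$ on $S_0$, $d(\partial)=-s$, and $d+Pd=-\rho$ on $S_+$. Equivalently,

$$
d(x)=\mathbb E_x\Big[(-1)^\tau d(Y_\tau)-\sum_{t<\tau}(-1)^t\rho(Y_t)\Big].\tag{9}
$$

The kernel and residual associated with $v+d$ are

$$
P^+(x,dy)=\frac{P(x,dy)e^{d(y)}}{Pe^d(x)},\qquad\rho^+=\log Pe^d-Pd.\tag{10}
$$

**Lemma C.3 (Newton step).** *Suppose that $\|\rho\|_P\le\eta$, and put $\theta=s+\|\rho\|_P$. Then $\|\rho^+\|_{P^+}\le6\theta^2\le\eta$. Moreover, $O(k^3)$ expected calls to a sampler for $P$ and a $2$-estimator of $\rho$ give a sampler for $P^+$ and a $2$-estimator of $\rho^+$.*

*Proof. The residual.* By (9), $\|d\|_\infty\le\theta\le1/12$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give $0\le\rho^+\le\operatorname{Var}_Pd$. Lemma C.2 yields $\|\rho^+\|_P\le3\theta^2$.

*The change of norm.* Let $\kappa\le k$ be the supremum of $\|r\|_{P^+}/\|r\|_P$ over bounded nonzero $r$. For $h=G_P|r|$, the Cauchy–Schwarz inequality gives

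$$
|(P^+-P)h|=\frac{|\operatorname{Cov}_P(e^d,h)|}{Pe^d}\le e^{2\theta}\sqrt{\operatorname{Var}_Pd\;\operatorname{Var}_Ph}.
$$

Apply Cauchy–Schwarz again, and then Lemma C.2 to both $d$ and $h$:

$$
\|(P^+-P)h\|_P\le3\theta e^{2\theta}\|r\|_P\le\tfrac12\|r\|_P.
$$

The identity $G_{P^+}|r|=h+G_{P^+}(P^+-P)h$ now gives $\kappa\le1+\kappa/2$. Thus $\kappa\le2$, which proves the residual bound.

*The simulation.* One run of the chain in (9) gives a $(2k+1)$-estimator of $d$. By Lemma C.1(a), $O(k^2)$ expected runs give a $1/4$-estimator. Lemma C.1(b) then gives a $1/2$-estimator $W$ of $e^d-1$.

To sample $P^+$, propose $Y\sim P(x,\cdot)$ and accept with probability $\frac23(1+W(Y))\in[1/3,1]$. The variable $W(Y)$ for a fresh proposal is also a $1/2$-estimator of $Pe^d(x)-1$. Lemma C.1(b) turns it into a $1$-estimator of $\log Pe^d(x)$. Subtracting a $1/4$-estimator of $Pd(x)$ gives the required estimator in (10). ∎

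### C.3 Following the relaxation

Put $B_0=B+\log(24k)$. Start from $v(\partial)=B_0$ and $v=\log a-B_0$ on $S_+$. On $S$, we have $e^{v-B_0}\le1/(24k)$. Hence

$$
\rho=\log(1+Ke^{v-B_0}),\qquad\|\rho\|_P\le\eta.
$$

Scaling the coin of Lemma C.1(c) gives an estimator of $e^{v-B_0}$ with values in $[0,1/(24k)]$. Evaluate it at the endpoint of a rollout and multiply by $e^{-C}$. This estimates $Ke^{v-B_0}$, so Lemma C.1(b) gives a $2$-estimator of $\rho$.

To sample $P$, repeatedly toss a fair coin. On heads, return $\partial$. On tails, draw a rollout and accept it with probability equal to the estimate just described. Both initial routines cost $O(M^3)$ expected queries.

Set $\zeta=1/(100k^2)$. Apply Lemma C.3 with $s=\eta$ until $e^{v(\partial)}\le\zeta e^{-2B}$. Then apply it with $s=0$, which reduces the residual norm by a factor of at least four each time. After $O(\log(Mk))$ steps in total, we have

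$$
e^{v(\partial)}\le\zeta e^{-2B}\le\zeta KF,\qquad\|\rho\|_P\le\zeta.\tag{11}
$$

The resulting routines for $P$ and $\rho$ cost $(2k)^{O(\log(Mk))}$ expected queries.

### C.4 Removing the remaining error

Compare $v=\log a-\log Z+\rho$ with $\log F=\log a-\log KF$. Induction on $j$, using (11), gives $|v-\log F|\le2j\zeta$ on $S_j$. The stopping probability $\sigma(x)=P(x,\{\partial\})$ is therefore at most $2\zeta$.

Put $\beta=e^{-\rho}-1+\sigma$, so that $|\beta|\le4\zeta$. A draw from $P$ gives a $\sigma$-coin. By Lemma C.1, $O(k^4)$ expected calls to the routines for $P$ and $\rho$ give $1/(9k^2)$-estimators $\widehat\sigma$ and $\widehat\beta$.

Define $u=Fe^{-v}-1$ on $S$ and $u(\partial)=0$. Since $1-\sigma+Pu=KF/Z$, we have

$$
(1+u)(1-\sigma+Pu)=e^{-\rho}\text{ on }S_+,\qquad u=0\text{ on }S_0\cup\{\partial\}.\tag{12}
$$

These equations determine $u$ uniquely, one layer at a time. They can be written as

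$$
u+Pu=\beta+u(\sigma-Pu).\tag{13}
$$

We estimate $u(x)$ by a recursive procedure $U(x)$. Draw $t$ uniformly from $\{0,\dots,k-1\}$, and run the chain from $x$. If $t\ge\tau$, return zero. Otherwise return

$$
\begin{cases}\frac{3k}2(-1)^t\,\widehat\beta(Y_t)&\text{with probability }2/3,\\[3pt]3k(-1)^t\,U(Y_t)\big(\widehat\sigma(Y_t)-U(Y_{t+1})\big)&\text{with probability }1/3,\end{cases}
$$

using independent calls.

Each call creates at most $2/3$ recursive calls in expectation. The procedure therefore terminates almost surely, with at most three expected calls. Induction on its finite call tree gives $|U|\le1/(6k)$, because

$$
\frac{3k}2\cdot\frac1{9k^2}=\frac1{6k},\qquad3k\cdot\frac1{6k}\Big(\frac1{9k^2}+\frac1{6k}\Big)\le\frac1{6k}.
$$

Its mean $\bar u$ vanishes on $S_0\cup\{\partial\}$ and satisfies

$$
\bar u(x)=\mathbb E_x\sum_{t<\tau}(-1)^t\big[\beta+\bar u(\sigma-P\bar u)\big](Y_t).
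$$

Thus $\bar u$ solves (13), and uniqueness in (12) gives $\bar u=u$.

### C.5 Proof of Theorem 3.3

For $x\in S_k$, repeatedly propose $Y\sim P(x,\cdot)$. Reject $\partial$, and otherwise accept with probability $(1+U(Y))/2$. This takes $O(1)$ expected proposals. The accepted endpoint has law proportional to

$$
K(x,dy)e^{v(y)}(1+u(y))=K(x,dy)F(y).
$$

Every proposed endpoint comes from a rollout, which we retain. After the initial factor $e^{-C}$, all acceptance probabilities depend on that rollout only through its endpoint. The retained path therefore has law $\mathsf Q_k(\cdot\mid x)$. Its expected cost is $(2k)^{O(\log(Mk))}$ queries.

Choose the least odd $k$ permitted by Proposition 3.1(b). Then $\log k=O(\log M+\log\log(1/\varepsilon))$, which gives the bound for conditional sampling. Finally, rejection from $\nu_0$ with the coin of Lemma C.1(c) samples $\mu_0$ exactly with $M^{O(1)}$ expected queries. Starting the conditional sampler at that state gives the bound for $\mathsf P^\star$. ∎
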